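# Limits of Dual Capacity Bounds for Communication via Two-Level Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kazemi, Duman and Gündüz bounded the capacity of *communication via sensing* using a Markov test distribution, and found numerically that the bound is very tight in a two-state example. We ask how close this method can get to the capacity. We consider a sensor that responds to one of two levels, has finitely many outputs, and has strictly positive transition probabilities. We assume that some pattern of levels is forbidden, that the cost budget exceeds its minimum, and that the capacity is positive. We first show that no Markov test distribution is tight, and that the gap cannot decay faster than exponentially in the memory. If the state graph is aperiodic, no finite-state (Q-graph) test distribution is tight either. Finally, we turn to the two-state example, with $\rho$ the permitted frequency of the costly state and $\chi^2$ the chi-square divergence of the sensor. For fixed memory $m$ and fixed $\rho<1/4$, the gap is asymptotic to $\frac12(\rho\chi)^{2m+4}$ nats as $\chi\to0$. For every $\rho>1/4$, this order fails for all large $m$.

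## I. Introduction

A device without a transmitter can send data by changing an attribute that a remote sensor observes. This setting was modeled in [1] as a walk on a graph with edge costs, seen through a noisy channel. Its capacity was bounded by a single-letter program over the cycles of the graph, derived from a test distribution with unit memory. In a two-state example with a binary symmetric channel (BSC), the bound nearly coincides with a numerical achievable rate. Is the bound exact for some noise level or budget? If not, can a richer test distribution make it exact?

Without noise, the answer for this example is positive, since the entropy-maximizing output is a Markov chain [2]. Noise alone is not an obstacle either. Gray [10] showed that a symmetric binary Markov chain is the BSC output of a suitable unconstrained input, provided that the noise is below a threshold.

Less is known when noise and forbidden patterns occur together. Markov test distributions for this case were introduced in [3], and were evaluated for runlength constraints in [4] by equalizing cycle metrics. Test distributions driven by a finite automaton, or Q-graph, were developed in [5]. Capacity expansions for the constrained BSC are given in [6], [7] at low noise, and the leading term at high noise is obtained in [8]. Small-erasure expansions of dual bounds are studied in [9]. To our knowledge, these works neither decide whether a dual bound can be exact for the constrained BSC at a given noise level, nor determine the order of its error.

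In this paper, we consider two-level sensors with finitely many outputs and positive transition probabilities. We assume a forbidden level pattern, a budget above the minimum, and positive capacity. We show that the best memory-$m$ bound exceeds the capacity by at least $e^{-Km^2}$ for every $m$, and by at least $e^{-Km}$ for infinitely many $m$. On aperiodic graphs, every Q-graph bound is also strictly loose. These results cover the example of [1] at every crossover probability in $(0,1/2)$.

For that example, we also compute the leading term of the gap for each fixed memory, when sensing is weak and the costly state is limited to a frequency below $1/4$. The bound of [1] then errs only at sixth order in the signal strength, which accounts for its accuracy in this range. The value $1/4$ is Shearer's threshold for the Lovász local lemma on a path [12], [13]. We show that it is also the threshold for our asymptotic formula to hold at all memories.

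Section II gives the model, and Section III proves the general lower bounds on the gap. Section IV treats the two-state example, and Section V concludes.

## II. System Model

We use the pruned model of [1]. The states $S_0,S_1,\dots$ form a walk on a finite, strongly connected directed graph, and the transition $s\to s'$ costs $k(s'|s)$. Let $\mathcal P_N(\Gamma)$ be the set of laws on $N$-step walks with expected cost at most $N\Gamma$. Let $\Gamma_{\min}$ be the smallest average cost of a cycle. Logarithms are natural.

Each state has a level in $\{0,1\}$, and $X_t$ denotes the level of $S_t$. The receiver observes $X_t$ through a memoryless channel $W(y|x)$ with a finite output alphabet $\mathcal Y$. Put
$$
\Delta(y)=W(y|1)-W(y|0),\qquad \theta=\max_y|\Delta(y)|,\qquad w=\min_{x,y}W(y|x).
$$
The capacity, and the dual bound for a test distribution $q$ on output sequences, are
$$
C=\limsup_{N\to\infty}\frac1N\max_{\mathcal P_N(\Gamma)}I(S^N;Y^N),\qquad
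U(q)=\limsup_{N\to\infty}\frac1N\max_{\mathcal P_N(\Gamma)}\mathbb E\,D\big(W(\cdot|X^N)\,\|\,q\big).
$$
If $Q_N$ is the law of $Y^N$, the compensation identity reads
$$
\mathbb E\,D\big(W(\cdot|X^N)\,\|\,q\big)=I(S^N;Y^N)+D(Q_N\|q), \tag{1}
$$
so $U(q)\ge C$. Let $U_m$ be the infimum of $U(q)$ over Markov test distributions with memory $m\ge1$. The value of the single-letter program in [1] is $U_1$.

We make three assumptions.

- **(A1)** $w>0$ and $\theta>0$.
- **(A2)** Some binary word is not the level sequence of any walk.
- **(A3)** $\Gamma>\Gamma_{\min}$ and $C>0$.

By (A1), the rows of $W$ are linearly independent. Hence the channel acts injectively on signed measures on level sequences. We leave the initial state free; since $\Gamma>\Gamma_{\min}$, fixing it changes neither $C$ nor $U_m$.

## III. Lower Bounds on the Gap to Capacity

In this section, we reduce the gap to the memory of an optimal output process. We then show that a forbidden word prevents this memory from ending.

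### A. Problem Formulation

For a stationary input law $\mu$, let $R(\mu)=\lim_n I(S^n;Y^n)/n$. Over a memoryless channel, the mutual information of a block is at most the sum over its sub-blocks. Therefore $I(S^n;Y^n)\ge nR(\mu)$. The same holds for laws invariant under a shift by $\tau$, when $\tau$ divides $n$. Also, $R$ is affine under finite mixtures, because revealing the component changes the mutual information by a bounded amount.

Some stationary input achieves $C$. To see this, take optimal laws in $\mathcal P_N(\Gamma)$ along a sequence attaining the limit superior. Shift each by a uniformly random time, and pass to a weak limit $\mu^*$. This law is stationary and meets the budget. Subadditivity, averaged over the $n$ ways of cutting time into blocks of length $n$, together with concavity of mutual information, gives $nC\le I_{\mu^*}(S^n;Y^n)$ for every $n$. Thus $R(\mu^*)=C$. It also follows that $C$ is concave in $\Gamma$.

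For a stationary input, define
$$
\iota_n=I(Y_0;Y_{n+1}\mid Y_1^n),\qquad \gamma_m=\sum_{n\ge m}\iota_n .
$$
Then $\gamma_m$ is the excess of $H(Y_{m+1}|Y_1^m)$ over the output entropy rate. A memory-$m$ test distribution has expected log-loss at least $H(Y_{m+1}|Y_1^m)$ per symbol. Hence every stationary $\mu$ that meets the budget satisfies
$$
U_m\ge H(Y_{m+1}|Y_1^m)-H(Y_1|X_1)=R(\mu)+\gamma_m(\mu). \tag{2}
$$
In particular,
$$
U_m-C\ge\gamma_m(\mu^*). \tag{3}
$$

### B. Markov Test Distributions

We work under $\mu^*$, extended to negative times. Define
$$
d_n=\max_{v\in\mathcal Y^n}\big|\operatorname{Cov}(X_0,X_{n+1}\mid Y_1^n=v)\big|,\qquad n\ge0 .
$$
Given $Y_1^n=v$, the joint law of $(Y_0,Y_{n+1})$ differs from the product of its marginals at $(y,y')$ by
$$
\Delta(y)\Delta(y')\operatorname{Cov}(X_0,X_{n+1}\mid Y_1^n=v). \tag{4}
$$
Every $v$ has probability at least $w^n$, so Pinsker's inequality gives
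$$
\iota_n\ge 2w^n\theta^4d_n^2 . \tag{5}
$$

Since $C>0$, both levels have positive probability. If all the $d_n$ vanished, then $Y$ would be i.i.d. by (4). Injectivity would make $X$ i.i.d., contradicting (A2). Thus $d_{n_0}>0$ for some $n_0$.

Take a shortest level word of probability zero. It has length $a+1\ge2$, and its prefix $u$ of length $a$ has positive probability. On the event
$$
G=\{X_{-a}^{-1}=u\},
$$
the level $X_0$ is determined. Put
$$
b_n=\min_{y_0^n}\Pr(G\mid Y_0^n=y_0^n),\qquad e_n=d_{n+1}+\dots+d_{n+a}.
$$
Bayes' rule gives
$$
b_n\ge \Pr(G)\,w^{n+1}. \tag{6}
$$

We will bound $d_n$ by $e_n$, that is, by dependence at strictly longer range. Let $F$ be a bounded function of the levels, and let $O$ be an observation of finitely many outputs other than $Y_i$. Since $W(y|X_i)=W(y|0)+\Delta(y)X_i$,
$$
\mathbb E[F\mid Y_i=y,O]-\mathbb E[F\mid O]
=\frac{\Delta(y)\operatorname{Cov}(X_i,F\mid O)}{\Pr(Y_i=y\mid O)} . \tag{7}
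$$
Take $F=X_{n+1}$ and reveal $Y_{-1},\dots,Y_{-a}$ one at a time. By (7) and stationarity,
$$
\big|\mathbb E[F\mid Y_{-a}^n]-\mathbb E[F\mid Y_0^n]\big|\le \theta e_n/w .
$$

Choose $y^*$ with $|\Delta(y^*)|=\theta$, and set
$$
\psi_1(y)=\frac{\mathbf 1\{y=y^*\}-W(y^*|0)}{\Delta(y^*)},\qquad \psi_0=1-\psi_1 .
$$
Then $|\psi_x|\le1/\theta$ and $\mathbb E[\psi_x(Y_i)|X_i]=\mathbf 1\{X_i=x\}$. A product of $a$ such functions gives $\phi(Y_{-a}^{-1})$ with $|\phi|\le\theta^{-a}$ and $\mathbb E[\phi\mid X,Y_0^n]=\mathbf 1_G$. Consequently,
$$
|\operatorname{Cov}(\mathbf 1_G,F\mid Y_0^n)|=|\operatorname{Cov}(\phi,F\mid Y_0^n)|\le\theta^{1-a}e_n/w . \tag{8}
$$
Dividing by $\Pr(G|Y_0^n)$ yields
$$
\big|\mathbb E[F\mid G,Y_0^n]-\mathbb E[F\mid Y_0^n]\big|\le\frac{\theta^{1-a}e_n}{wb_n}.
$$

On $G$, the output $Y_0$ is pure noise, so $\mathbb E[F|G,Y_0^n]$ does not depend on $Y_0$. For fixed $Y_1^n$, the values $\mathbb E[F|Y_0=y,Y_1^n]$ therefore lie within $2\theta^{1-a}e_n/(wb_n)$ of their average. Applying (7) with $i=0$ and $y=y^*$, we obtain
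$$
d_n\le\frac{2}{w\theta^a b_n}\,(d_{n+1}+\dots+d_{n+a}). \tag{9}
$$

By (6) and (9), there are a constant $c>0$ and indices $n_0<n_1<\cdots$, with increments at most $a$, such that $d_{n_{i+1}}\ge c\,w^{n_i}d_{n_i}$. The first $n_i\ge m$ is at most $m+n_0+a$, and it satisfies $d_{n_i}\ge e^{-O(m^2)}$. By (5),
$$
\gamma_m(\mu^*)\ge e^{-O(m^2)}>0 . \tag{10}
$$

Next, suppose that $\gamma_m(\mu^*)^{1/m}\to0$. By (5), the sums $\sigma_n=\sum_{j\ge n}d_j$ are finite and $\sigma_n^{1/n}\to0$. Applying (7) to $\mathbf 1_G$ with $i=n+1$, and using (8), gives
$$
b_{n+1}\ge b_n-\theta^{2-a}e_n/w^2 .
$$
Hence, for all $n\ge j$,
$$
b_n\ge\Pr(G)w^{j+1}-a\theta^{2-a}w^{-2}\sigma_{j+1}.
$$
The right side is positive for large $j$, so $\inf_n b_n>0$. Now (9) gives $\sigma_n\le K'\sigma_{n+1}$ for a constant $K'$. Since $\sigma_0>0$, this contradicts $\sigma_n^{1/n}\to0$. Together with (3), we have proved the following.

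**Theorem 1.** *Under (A1)–(A3), there is a finite $K$, depending on the model and the budget, such that*
$$
U_m-C\ge e^{-Km^2}\ \text{ for every } m\ge1,\qquad U_m-C\ge e^{-Km}\ \text{ for infinitely many } m .
$$

### C. Finite-State Test Distributions

A Q-graph test distribution [5] has a finite set of nodes, an initial node $g_1$, and an update rule $g_{t+1}=\delta(g_t,y_t)$. It assigns probability $q(y^N)=\prod_tq(y_t|g_t)$. Its memory can be unbounded, so Theorem 1 does not apply directly.

Assume that the state graph is aperiodic, and suppose that $U(q)=C$. Let $Q$ and $\pi$ be the output and level laws of $\mu^*$. By (1),
$$
D(Q_N\|q)=o(N). \tag{11}
$$
We show in three steps that $Q$ is then a Markov chain of finite order.

*1) Each node describes a level law.* Let $\nu_g$ be the output law that the automaton generates from node $g$. For fixed $j$, the chain rule gives
$$
\sum_{t\le N}\mathbb E\,D\big(Q(Y_t^{t+j-1}\in\cdot\mid Y^{t-1})\,\|\,\nu_{g_t}\big)\le jD(Q_{N+j}\|q)=o(N). \tag{12}
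$$
Let $t$ be uniform on $\{1,\dots,N\}$, and pass to a subsequence on which $\Pr(g_t=g)\to\alpha_g$ for every $g$. Whenever $\alpha_g>0$, we may also assume that the law of $(X_t,X_{t+1},\dots)$ given $g_t=g$ converges weakly to a law $\pi_g$.

The node $g_t$ is a function of past outputs. Hence (12) and Pinsker's inequality show that $\nu_g$ is the channel image of $\pi_g$. In particular, $q(y|g)\ge w$. Stationarity gives
$$
\pi=\sum_g\alpha_g\pi_g,\qquad Q=\sum_g\alpha_g\nu_g . \tag{13}
$$
The limiting law of $(g_t,Y_t)$ is $\alpha_gq(y|g)$, and $g_{t+1}$ has the same limiting law as $g_t$. Thus $\alpha$ is stationary for the Markov chain that $q$ induces on the nodes. We discard the nodes with $\alpha_g=0$. The remaining nodes are recurrent, and their set is closed under $\delta$.

*2) The output has a single phase.* Let $\tau$ be a common multiple of the periods of the node chain. Its $\tau$-step chain splits into closed aperiodic classes. Restricting (13) to a class and normalizing gives an output law that is stationary and ergodic under the shift by $\tau$. We claim that all these laws equal $Q$. The argument is an information-theoretic form of the classical domain-wall argument against phase coexistence in one dimension.

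Suppose that the distinct laws are $Q^{(1)},Q^{(2)},\dots$, with at least two of them. They are separated by limiting block frequencies along multiples of $\tau$, which define tail events of $Y$. Given $S$, the outputs are independent, so each of these events has conditional probability zero or one. Conditioning on them therefore writes $\mu^*$ as a finite mixture of inputs $\mu^{(i)}$. Each $\mu^{(i)}$ is invariant under the shift by $\tau$ and has output law $Q^{(i)}$.

Since $\Gamma>\Gamma_{\min}$, the capacity-cost function has a finite supergradient $\lambda\ge0$ at $\Gamma$. Put $V=C-\lambda\Gamma$. For a law $P$ on $n$-step walks, put
$$
V_n(P)=I(S^n;Y^n)-\lambda\,\mathbb E\sum_{t=1}^nk(S_t|S_{t-1}).
$$
Every stationary input has $\lim V_n/n\le V$. Randomizing the phase extends this to periodically stationary inputs. Equality holds for $\mu^*$, and hence, by affinity, for each $\mu^{(i)}$. Subadditivity then gives
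$$
V_n(\mu^{(i)})\ge nV\quad\text{whenever }\tau\mid n . \tag{14}
$$

By aperiodicity, there is a multiple $h$ of $\tau$ such that any two states are joined by a walk of exactly $h$ steps. Joining independent copies of any $P$ by such bridges gives a periodically stationary input. Therefore
$$
V_n(P)\le nV+K_0,\qquad K_0=h\big(|V|+\lambda\max|k|\big). \tag{15}
$$

Fix $M$, let $\tau\mid n$, and choose $J$ uniformly from $\{1,\dots,M\}$. Run $\mu^{(1)}$ for $Jn$ steps, cross one bridge, and run an independent copy of $\mu^{(2)}$ for $(M+1-J)n$ steps. For this input,
$$
I(S;Y)=I(J;Y)+I(S;Y|J).
$$
Given $J$, the two runs are independent, so the last term is at least the sum of their mutual informations. Applying (14) to each run and (15) to the whole input gives $I(J;Y)\le2K_0$.

As $n\to\infty$, block frequencies in the successive segments of length $n$ identify $J$ with probability tending to one. Hence $\log M\le2K_0$ for every $M$. This is impossible, and the claim follows.

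*3) The output has finite memory.* Let $\mathcal V$ be the finite-dimensional span of the measures $\pi_g$. For a signed measure $\xi$ on level sequences, define
$$
(B_x\xi)(\cdot)=\xi(x\,\cdot),\qquad M_y=W(y|0)B_0+W(y|1)B_1,\qquad T=B_0+B_1=\sum_yM_y .
$$
Injectivity of the channel gives
$$
M_y\pi_g=q(y|g)\,\pi_{\delta(g,y)}. \tag{16}
$$
Thus $M_y$ and $T$ preserve the cone of nonnegative measures in $\mathcal V$.

By (16), Step 2 and injectivity, $T^{\tau j}\pi_g\to\pi$ in $\mathcal V$ for every $g$. So $T^{\tau j}\xi\to\pi$ uniformly over the compact set of probability measures $\xi\in\mathcal V$. Since $0\le\pi_g\le\pi/\alpha_g$ for every $g$, there is an $n$ such that all these $\xi$ satisfy
$$
\tfrac12\pi\le T^n\xi\le2\pi .
$$
For any output word $v$ of length $n$, it follows that
$$
\tfrac12w^n\pi\le w^nT^n\xi\le M_{v_n}\cdots M_{v_1}\xi\le T^n\xi\le2\pi .
$$
Each such product therefore maps the cone to a set of diameter at most $D_0=2\log(4/w^n)$ in Hilbert's projective metric. By Birkhoff's theorem [11], a cone-preserving linear map with this property contracts that metric by the factor $\tanh(D_0/4)<1$.

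The finitely many distinct $\pi_g$ have positive mutual distances. By (16), there is thus an $m$ such that each word of length $m$ sends all the $\pi_g$ to multiples of one measure. Then $q(\cdot|g_t)$ depends only on the last $m$ outputs, whatever the starting node. By (13), $Q$ is Markov of order $m$, which contradicts (10).

**Theorem 2.** *Under (A1)–(A3), if the state graph is aperiodic, then $U(q)>C$ for every Q-graph test distribution $q$.*

The conclusion also holds with a fixed initial state. Replace the first $h$ steps of $\mu^*$ by a bridge, and restore the budget by using a cheapest walk with probability $O(1/N)$. The new output law satisfies $Q'_N\ge cQ_N$ for a constant $c>0$. Hence $D(Q'_N\|q)\ge cD(Q_N\|q)-\log2$, and (11) still follows.

### D. The Role of the Assumptions

Positivity of $W$ cannot be dropped from Theorem 1, as the noiseless case shows. Neither can (A2), as the unconstrained BSC shows. The theorem also fails with three levels, even if $W$ is positive and invertible and every allowed transition is used.

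Take states and outputs in $\{-1,0,1\}$, forbid $1\to1$ and $-1\to-1$, and let
$$
W(y|0)=\tfrac13,\qquad W(y|\pm1)=2^{1\pm y}/7 .
$$
Let $S$ be the increments of a stationary Markov chain on $\{0,1\}$ that switches with probability $7/13$. The matrix of probabilities that this chain makes a given transition and produces the output $y$ is
$$
\frac2{13}\begin{pmatrix}1&2^y\\2^{-y}&1\end{pmatrix}.
$$
It has rank one, so $Y$ is a Markov chain with unit memory. Call its law $q$. Following the cost-matching idea of [15], set
$$
k(s'|s)=\sum_yW(y|s)\,D\big(W(\cdot|s')\,\|\,q(\cdot|y)\big),
$$
and let $\Gamma$ be the mean cost of $S$. By (1), this input has rate $\Gamma>0$, while $U(q)\le\Gamma$. Thus $U_1=C$.

## IV. An Example: Two States and a Binary Symmetric Sensor

We now return to the example of [1]. The states are $0$ and $1$, the transition $1\to1$ is forbidden, and the sensor is a BSC with crossover probability $0<p<1/2$. The two-cycle costs more per step than the loop at $0$. The budget therefore limits the frequency of state $1$ to some $\rho\in(0,1/2]$. With the costs used in [1], $\rho=\min\{(\Gamma-2)/3,\,1/2\}$. Independent signaling at odd times shows that $C>0$, so Theorems 1 and 2 apply.

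Put
$$
\chi=\frac{1-2p}{\sqrt{p(1-p)}},\qquad z_i=\frac{y_i-p}{\sqrt{p(1-p)}},\qquad z_A=\prod_{i\in A}z_i,\qquad \varepsilon=\rho\chi .
$$
The functions $z_A$ form an orthonormal basis under $W_0$, the output law of the all-zero input. Moreover, $|z_i|\le1+\chi$ and $\mathbb E[z_i|X_i]=\chi X_i$. On an interval $\Lambda$, the output has likelihood ratio
$$
Z_\Lambda=\frac{Q(y_\Lambda)}{W_0(y_\Lambda)}=\mathbb E\prod_{i\in\Lambda}(1+\chi z_iX_i), \tag{17}
$$
where the expectation is over $X$. With $Z_\emptyset=1$, define $f_{[i,i]}=\log Z_{[i,i]}$ and, for $i<j$,
$$
f_{[i,j]}=\log\frac{Z_{[i,j]}}{Z_{[i,j-1]}}-\log\frac{Z_{[i+1,j]}}{Z_{[i+1,j-1]}} . \tag{18}
$$
Then $f_{[0,n+1]}$ is the information density whose mean is $\iota_n$. We call a set of integers *sparse* if no two of its elements are consecutive.

### A. Budgets Below One Quarter

Fix $m\ge1$, $\rho_0<1/4$ and $\chi_0<\infty$. Assume that $\rho\le\rho_0$, $\chi\le\chi_0$, and $\varepsilon$ is small. Constants in this subsection depend only on $m$, $\rho_0$ and $\chi_0$.

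We construct an input that attains equality in (2). It is a perturbation of Shearer's measure [12], [13], under which a sparse set $A$ is fully occupied with probability $\rho^{|A|}$. We first specify the functions $Z_\Lambda$, and later verify that they come from a probability law.

*1) A family of likelihood ratios.* A *polymer* is a nonempty sparse set $A$ whose span $[\min A,\max A]$ contains $\ell(A)\le m+1$ sites. Two polymers are compatible if their spans are disjoint and nonadjacent. Let $\eta_A=1$ for singletons. For the other polymers, let $\eta_A\in[-1,1]$ be translation-invariant parameters. Set
$$
Z_\Lambda=\sum_{\mathcal F}\ \prod_{A\in\mathcal F}\eta_A\,\varepsilon^{\ell(A)}z_A , \tag{19}
$$
where $\mathcal F$ ranges over families of pairwise compatible polymers in $\Lambda$. Separating the polymer that ends at $j$, if there is one, gives
$$
Z_{[i,j]}=Z_{[i,j-1]}+\sum_{A\subseteq[i,j],\ \max A=j}\eta_A\,\varepsilon^{\ell(A)}z_A\,Z_{[i,\min A-2]} . \tag{20}
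$$

Temporarily replace $\varepsilon^{\ell(A)}$ by a product of complex variables $\varepsilon_t$, one for each site in the span of $A$. Choose $r>0$ so that
$$
\sum_{A:\ \max A=0}(2r)^{\ell(A)}(1+\chi_0)^{|A|}\le\tfrac12 .
$$
When all $|\varepsilon_t|\le r$, induction in (20) gives $|Z_{[i,j]}/Z_{[i,j-1]}-1|\le1/2$. So $f_\Lambda$ is analytic on this polydisc and bounded by $2$.

If $\varepsilon_t=0$ for some $t\in\Lambda$, then (19) factors across $t$, and the two ratios in (18) agree. Hence $f_\Lambda$ is divisible by $\prod_{t\in\Lambda}\varepsilon_t$. Setting all the variables equal again, the Schwarz lemma gives
$$
|f_\Lambda|\le2(\varepsilon/r)^{|\Lambda|}\quad\text{for every interval }\Lambda. \tag{21}
$$

The coefficient of $\prod_{t\in\Lambda}\varepsilon_t$ in $f_\Lambda$ comes only from $\log Z_\Lambda$, and only from polymers whose spans tile $\Lambda$. We compute it by Mayer's formula [13]: the coefficient of a product of distinct polymer weights in $\log Z_\Lambda$ is the sum of $(-1)^{\text{number of edges}}$ over the connected spanning subgraphs of their incompatibility graph. For a tiling, this graph is a path. Cauchy's estimate then gives, for $|\Lambda|\le m+2$,
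$$
f_\Lambda=\varepsilon^{|\Lambda|}\Bigg(\sum_{\text{tilings }A_1,\dots,A_j}(-1)^{j-1}\prod_{i=1}^j\eta_{A_i}z_{A_i}+O(\varepsilon)\Bigg). \tag{22}
$$

*2) Choice of the parameters.* Expand
$$
\log\frac{Z_{[0,m]}}{Z_{[0,m-1]}}=\sum_{i=0}^mf_{[i,m]} \tag{23}
$$
in the basis $z_A$. For nonempty $A$, let $\beta_A$ be the sum of the coefficients of all translates of $A$. Let $\beta_\emptyset$ be the constant term.

In (22), a tiling with $j\ge2$ produces a monomial containing two consecutive sites. Thus (21) and (22) give, for every polymer $A$,
$$
\beta_A=\varepsilon^{\ell(A)}\big(\eta_A+O(\varepsilon)\big), \tag{24}
$$
uniformly in $\eta$. On the nonsingleton parameters, the continuous map $\eta_A\mapsto\eta_A-\varepsilon^{-\ell(A)}\beta_A$ therefore sends the parameter cube into an $O(\varepsilon)$ neighborhood of zero. By Brouwer's theorem, we can choose $\eta$ so that
$$
\beta_A=0\quad\text{and}\quad\eta_A=O(\varepsilon)\qquad\text{for every nonsingleton polymer }A. \tag{25}
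$$
For $m=1$, there are no such polymers and nothing needs to be chosen.

*3) Positivity.* Equations (17) and (19), read as polynomial identities in $z$, define signed level laws of total mass one. These laws are translation invariant. They are also consistent, because setting an end variable of $\Lambda$ to zero in (19) removes that site. Their density of ones is $\rho$. They vanish on words containing $11$, since all the monomials of (19) are sparse.

Fix a word $x_1x_2\cdots$ without $11$, and let $P_n$ be the mass of $x_1^n$ divided by $\rho^{x_1+\dots+x_n}$. Set $P_n=1$ and $x_n=0$ for $n\le0$. Inclusion–exclusion applied to (20) gives
$$
P_n=\begin{cases}P_{n-1}-\rho\,\mathbf 1\{x_{n-1}=0\}P_{n-2}+E_n,&x_n=0,\\ P_{n-2}+E_n,&x_n=1,\end{cases}
$$
where $E_n$ collects the nonsingleton polymers. In the variables $\chi z_i$, such a polymer has coefficient $\rho^{|A|}\eta_A\varepsilon^{\ell(A)-|A|}$. By (25),
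$$
|E_n|\le O(\varepsilon^2)\max_{2\le j\le m+2}|P_{n-j}| .
$$

We claim that $P_n/P_{n-1}\ge1/2$ always, and that $P_n/P_{n-1}\le3/2$ when $x_n=0$. If this holds before time $n$, then $E_n/P_{n-1}=O(\varepsilon^2)$. For $x_n=0$, the new ratio lies between $1-2\rho_0-O(\varepsilon^2)$ and $1+O(\varepsilon^2)$. For $x_n=1$, we have $x_{n-1}=0$, so the ratio is at least $2/3-O(\varepsilon^2)$. Since $\rho_0<1/4$, the induction closes for small $\varepsilon$. We thus obtain a stationary input $\mu_m$ of density $\rho$.

*4) Equality in (2).* Let $q$ be the memory-$m$ Markov approximation of the output of $\mu_m$. Its log-likelihood ratio against $W_0$ is a sum of translates of (23), up to a boundary term.

Under an allowed input $x^N$, every nonsparse monomial has mean zero. By (25), the sparse monomials of degree at least two cancel in the sum, except near the boundary. With $D_1=D(W(\cdot|1)\|W(\cdot|0))$, this gives
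$$
D\big(W(\cdot|x^N)\,\|\,q\big)=\big(D_1-\chi\beta_{\{0\}}\big)\sum_{t=1}^Nx_t-N\beta_\emptyset+O(1). \tag{26}
$$
This is a cost-constrained form of the equal-cycle-metric condition of [4].

By (24), the slope in (26) equals $\chi^2\big(D_1/\chi^2-\rho(1+O(\varepsilon))\big)$. The ratio $D_1/\chi^2$ is bounded away from zero on $(0,\chi_0]$ and tends to $1/2$ at zero. Since $\min(\rho,\chi)\le\sqrt\varepsilon$ and $\rho<1/4$, the slope is positive. Hence any stationary input of density $\rho$ attains $U(q)$. Evaluating at $\mu_m$ and comparing with (2), we find
$$
U_m=R(\mu_m)+\gamma_m(\mu_m). \tag{27}
$$

*5) The gap.* Since $R(\mu_m)\le C$, (27) gives $U_m-C\le\gamma_m(\mu_m)$. Applying (2) to $\mu_{m+1}$, and (27) with memory $m+1$, gives $U_m\ge U_{m+1}+\iota_m(\mu_{m+1})$. Therefore
$$
\iota_m(\mu_{m+1})\le U_m-C\le\sum_{n\ge m}\iota_n(\mu_m). \tag{28}
$$

Write $f=f_{[0,n+1]}$, and let $\mathbb E'$ denote expectation under the probability law $Qe^{-f}$. Then
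$$
\iota_n=\mathbb E'\big[fe^f-e^f+1\big]=\tfrac12\,\mathbb E'[f^2]\,\big(1+O(\|f\|_\infty)\big).
$$
By (21), the terms with $n>m$ in (28) sum to $O(\varepsilon^{2m+6})$. For $n=m$, under either input, (22) and (25) give
$$
f=\varepsilon^{m+2}\big((-1)^{m+1}z_0z_1\cdots z_{m+1}+O(\varepsilon)\big).
$$
On this window, $Qe^{-f}=W_0\,(1+O(\varepsilon))$, so $\mathbb E'[f^2]=\varepsilon^{2m+4}(1+O(\varepsilon))$. The two sides of (28) thus have the same leading term.

**Theorem 3.** *In the two-state example, fix $m\ge1$, $\rho_0<1/4$ and $\chi_0<\infty$. Uniformly over $0<\rho\le\rho_0$ and $0<\chi\le\chi_0$, as $\rho\chi\to0$,*
$$
U_m-C=\tfrac12(\rho\chi)^{2m+4}\big(1+O(\rho\chi)\big).
$$

The theorem covers weak sensing at a fixed $\rho<1/4$, as well as a small budget at a fixed $p$. In either limit, the largest possible improvement on the bound of [1], by any method, is asymptotic to
$$
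\frac{\rho^6(1-2p)^6}{2p^3(1-p)^3}\ \text{ nats}.
$$
Memory two already obtains all but a vanishing fraction of this improvement.

### B. Budgets Above One Quarter

We now show that the restriction on $\rho$ is necessary. The obstruction is that certain correlations cannot be realized by any process without adjacent ones, as in [12], [14]. Fix $m\ge1$ and
$$
\rho_m:=\frac1{4\cos^2\frac{\pi}{2m+4}}<\rho\le\frac12 .
$$
Suppose that $U_m-C=o(\chi^{2m+2})$ along a sequence with $\chi\to0$. On this sequence, $w\to1/2$ and $\theta\sim\chi/2$. Take stationary optimal inputs and pass to a weak limit $\bar\mu$.

First, $\bar\mu$ has density $\rho$. Uniformly over stationary inputs of density $\rho'$, we have $\iota_n=O(\chi^4)$ by (4), and
$$
I(X_0;Y_0)=\tfrac12\rho'(1-\rho')\chi^2+O(\chi^3).
$$
Applying (2) to any input of density $\rho$ gives $U_m\ge\frac12\rho(1-\rho)\chi^2-O(\chi^3)$. The optimal inputs satisfy $C\le I(X_0;Y_0)$ and $\rho'\le\rho\le1/2$. Their densities must therefore tend to $\rho$.

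Next, (3) and (5) give $d_n=o(\chi^{m-1})$ for each fixed $n\ge m$. Applying (6) and (9) with $a=1$ gives $d_n=o(\chi^{n-1})$ for $1\le n<m$. By (4), for each fixed $n\ge1$,
$$
\|f_{[0,n+1]}\|_\infty=o\big(\chi^{\min(n,m)+1}\big). \tag{29}
$$

Let $A$ be sparse, with $\min A=0$, $\max A=n+1$ and $2\le|A|\le m+1$. Only $\log Z_{[0,n+1]}$ contributes to the coefficient of $z_A$ in $f_{[0,n+1]}$. Taylor expansion of the logarithm of (17) shows that this coefficient is
$$
\chi^{|A|}\kappa_A+O(\chi^{|A|+1}),
$$
where $\kappa_A$ is the joint cumulant of $(X_i)_{i\in A}$. Indeed, a monomial that omits a site of $A$ is orthogonal to $z_A$. Since $|A|\le\min(n,m)+1$, (29) implies $\kappa_A\to0$.

Under $\bar\mu$, every sparse set $A$ of size at most $m+1$ is therefore fully occupied with probability $\rho^{|A|}$. This covers all sparse subsets of an interval of length $j\le2m+2$. By inclusion–exclusion, the probability $p_j$ that such an interval contains only zeros satisfies
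$$
p_j=p_{j-1}-\rho\,p_{j-2},\qquad p_{-1}=p_0=1 .
$$
With $\cos\varphi=1/(2\sqrt\rho)$, the solution is
$$
p_j=\rho^{(j+1)/2}\,\frac{\sin((j+2)\varphi)}{\sin\varphi}.
$$
Our assumption gives $\pi/(2m+4)<\varphi\le\pi/4$. The first $j$ with $(j+2)\varphi>\pi$ is thus at most $2m+2$, and it has $p_j<0$. This is a contradiction.

**Theorem 4.** *In the two-state example, for fixed $m\ge1$ and fixed $\rho\in(\rho_m,1/2]$,*
$$
\liminf_{\chi\to0}\frac{U_m-C}{\chi^{2m+2}}>0 .
$$

Since $\rho_m\downarrow1/4$, the order $\chi^{2m+4}$ holds for every $m$ when $\rho<1/4$, and fails for all large $m$ when $\rho>1/4$. For unit memory, $\rho_1=1/3$. With the costs of [1], the weak-sensing gap of the single-letter bound is therefore of order $\chi^6$ for $2<\Gamma<2.75$, and at least of order $\chi^4$ for $\Gamma>3$.

## V. Conclusions

We studied how far dual bounds can go for communication via a noisy two-level sensor. Under (A1)–(A3), a forbidden pattern forces every dependence in the optimal output to be accompanied by a dependence at longer range. As a result, Markov bounds are never exact and cannot converge faster than exponentially. On aperiodic graphs, Q-graph bounds are never exact either. For the two-state BSC example, we found the leading term of the weak-sensing gap at every fixed memory when $\rho<1/4$, and showed that $1/4$ is the threshold for this law to hold at all memories. We have not settled the case $\rho=1/4$, proved the exponential lower bound for every $m$, or proved a matching exponential upper bound at a fixed noise level.
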